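# A Tight Hardness Threshold for Support Diversity in Rashomon Sets of Sparse Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work summarizes the Rashomon set of sparse generalized additive models (GAMs) by near-optimal models whose supports differ as much as possible. We determine how much diversity a polynomial-time method can guarantee when near-optimal means within a factor $1+\epsilon$ of the best $\ell_0$-penalized logistic loss. If enough thresholds are unused, padding an optimal $k$-step model with steps of negligible height gives Jaccard distance $2\epsilon/(1+2\epsilon)-O(1/k)$. We prove that, unless P = NP, this constant cannot be improved in the worst case. The bound holds with two features, with the optimal support supplied, and under the promise that the Rashomon set contains many nearly disjoint supports. Using a 2026 hardness theorem for directed feedback sets, we show that it persists when the promised models meet any fixed smaller tolerance. With three or more features, attaining any positive monotonicity entropy is hard in the same sense. With one feature, any fixed number of maximally diverse models can be found in polynomial time after a small fixed increase in $\epsilon$.

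## 1 Introduction

An interpretable model is most useful when its user can reject it and ask for another. Many prediction problems admit a large *Rashomon set* of almost equally good models [6], so a suitable alternative often exists. The algorithmic task is to find it.

For sparse GAMs, [18] approximates the near-optimal models on one support by an ellipsoid. Babbar, Li, Zhong and Rudin [2] move beyond a single support with GRAM, a Metropolis–Hastings-style sampler that rewards distance from the models already collected. They aim for a maximally diverse collection. Their largest empirical advantages are in Jaccard diversity and monotonicity entropy, and they also give evidence that their samples cover the Rashomon set. These findings do not come with guarantees.

Work on other combinatorial problems suggests that guarantees might be available. When a suitable optimization subroutine is efficient, a constant fraction of the best Hamming diversity can be attained [9, 11]. For knapsack and planar independent set, [8] proves that diversification is hard at the exact quality threshold, but admits an approximation scheme once the threshold is slightly relaxed. Known hardness results do not settle the matter for GAMs. Those for sparse linear models [1, 13] use an unbounded number of features and concern finding the first good model. Those of [3] concern explaining a given GAM.

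We therefore give the algorithm three advantages: (1) the data have only two features, (2) the optimal support is supplied, and (3) nearly disjoint alternatives are promised to exist at a tolerance much smaller than the one the algorithm may use. Even then, unless P = NP, the largest Jaccard distance that can be guaranteed for the $\ell_0$-penalized Rashomon set is asymptotically

$$\frac{2\epsilon}{1+2\epsilon}.$$

Given enough unused thresholds, this value is attained by adding invisible steps to the optimal model. At $\epsilon=0.025$, the largest tolerance in the main comparison of [2], it equals $1/21$, although the available diversity is close to $1$. Handling advantage (3) uses the recent preprint [14]. With equal tolerances, classical NP-hardness suffices.

The same approach gives lower bounds for covering the Rashomon set and, with at least three features, for monotonicity entropy. All proofs are in Appendix A.

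## 2 Background: Sparse GAMs, Diversity, and Feedback Sets

Let $\mathcal D=\{(\mathbf x_i,y_i)\}_{i=1}^n$, with $\mathbf x_i\in\mathbb R^p$ and $y_i\in\{\pm1\}$, and suppose both labels occur. Each distinct value of a feature has its own bin. A *threshold* separates two consecutive bins, and there are $m$ thresholds in total.

A GAM has logit $F(\mathbf x)=\omega_0+\sum_j f_j(x_j)$. A threshold is a *step* if the shape function $f_j$ differs on its two sides. The *support* $S$ is the set of steps. We use the loss of [2, Eq. 3 and Section 3.1]:

$$\mathcal L=\underbrace{\sum_{i=1}^n\log\big(1+e^{-y_iF(\mathbf x_i)}\big)}_{\mathcal L_c}+\lambda_2\underbrace{\frac1n\sum_{i=1}^n\sum_{j=1}^p f_j(x_{ij})^2}_{\mathcal L_2}+\lambda_0|S|. \tag{1}$$

Here $\lambda_0,\lambda_2>0$, and $\mathcal L_2$ is the ridge penalty weighted by bin proportions. The loss is coercive and lower semicontinuous, so its minimum $\mathcal L^*$ is attained. Section 4.3 treats the convention in which $\mathcal L_c$ is averaged.

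**Definition 2.1** (Rashomon set [2]). $\mathcal R_\epsilon$ is the set of GAMs with $\mathcal L\le(1+\epsilon)\mathcal L^*$.

**Diversity metrics.** The Jaccard distance between two models with supports $S,S'$ is $d_J=1-|S\cap S'|/|S\cup S'|$, or $0$ if both supports are empty. For a collection of models, each feature has an empirical distribution over three shape types: increasing, decreasing, and neither. The *monotonicity entropy* is the entropy of this distribution, averaged over features [2]. It is at most $\log3$.

**Computational conventions.** The quantities $p,K,\lambda_0,\lambda_2,\epsilon,\delta,\eta$ are fixed positive rationals, with $p,K$ integers and $\eta<1$. An algorithm *finds* certain models if its output list contains them. The rest of the list may be arbitrary, so our bounds apply to GRAM, run for polynomial time, whatever membership test it uses. Supplying an optimal support also supplies the optimal coefficients, up to a convex fit.

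Each statement of the form "unless P = NP" extends to randomized algorithms with inverse-polynomial success probability, with NP = RP as the consequence. This is because each such reduction extracts a feedback set from the output and checks it.

**Feedback sets.** A *feedback arc set* of a digraph $G$ is a set of arcs meeting every directed cycle. Let $\mathrm{fas}(G)$ be the smallest size of one. We use three known results.

- **(F1)** Deciding whether $\mathrm{fas}(G)\le\tau$ is NP-complete [12].
- **(F2)** For every constant $C\ge1$, it is NP-hard to distinguish $\mathrm{fas}(G)\le\tau$ from $\mathrm{fas}(G)>C\tau$ [14].
- **(F3)** For some $\gamma\in(0,1)$, given a cubic graph on $N$ vertices and $\tau\le N$, it is NP-hard to distinguish vertex cover number at most $\tau$ from at least $\tau+4\gamma N$ [7].

The main theorem of [14] concerns feedback vertex sets. It gives (F2) by splitting each vertex $v$ into an arc $v^-\to v^+$. Previously, (F2) was known under the Unique Games Conjecture [10, 17].

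Our question is the following: *Given an optimal sparse GAM, how different a near-optimal model can an efficient algorithm be sure to find?*

## 3 Methodology

### 3.1 A Graph View of Two-Feature GAMs

A model *separates* a set of labeled points if $yF(\mathbf x)>0$ on each of them. For two features, put $g=-\omega_0-f_2$. A positive point $(z,v)^+$ then requires $f_1(z)>g(v)$, and a negative point $(z,v)^-$ requires $f_1(z)<g(v)$. Leaving out a step imposes an equality. Systems of strict inequalities and deletable equalities are known to encode feedback problems [15]. In a GAM, however, the equalities must lie along just two paths, one per feature. The following construction meets this restriction.

Let $H$ be a digraph on $v_1,\dots,v_N$ with positive integer arc weights $w_e$. Loops and parallel arcs are allowed. Feature 2 takes the values

$$v_0<t_1<v_1<\dots<t_N<v_N.$$

Feature 1 lists, for each arc $e$ in turn, a *block* $z_{e,0}<\dots<z_{e,w_e}$ followed by a separator $s_e$. Fix one separator $s$. The point set $P(H)$ consists of:

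- **(P1)** for each $e=(u,v)$, the points $(z_{e,i},u)^+$ for even $i$ and $(z_{e,i},v)^-$ for odd $i$;
- **(P2)** all points $(z_{e,i},v_0)^-$ and $(s_e,v_0)^+$;
- **(P3)** the points $(s,v_i)^+$ and $(s,t_i)^-$ for $1\le i\le N$.

Let $\Gamma(e)$ be the $w_e$ thresholds inside the block of $e$, and let $\Gamma(Y)=\bigcup_{e\in Y}\Gamma(e)$. A support *cuts* $e$ if it contains $\Gamma(e)$. The remaining thresholds form the *frame* $Q$. Its size $q=2|V(H)|+2|E(H)|-1$ does not depend on the weights.

**Lemma 3.1** (Graph embedding).

*(a) The support of any model separating $P(H)$ contains $Q$, and the arcs it cuts form a feedback arc set.*

*(b) Let $Y$ be a feedback arc set, and suppose paths in $H-Y$ have at most $d$ vertices. Then some model with support exactly $Q\cup\Gamma(Y)$ has $yF\ge1$ on $P(H)$ and $|f_1|,|f_2|\le2d+4$.*

### 3.2 From Separation to the Rashomon Set

Repeating points makes misclassification expensive and the ridge term negligible. Given labeled points $P$ containing both labels and a bound $R\ge1$, call a model a *witness* if $yF\ge1$ on $P$ and $|f_j|\le R$ for all $j$.

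**Lemma 3.2** (Replication). *Suppose that the fewest steps in a model separating $P$ is $k$, and that a witness attains this number. In time polynomial in $|P|$ and $R$, we can repeat points of $P$ to form a dataset on which:*

*(a) every optimal model separates $P$ and has exactly $k$ steps;*

*(b) every model in $\mathcal R_\epsilon$ separates $P$ and has at most $(1+\epsilon)(k+\frac12)$ steps;*

*(c) for any $\delta>0$, every witness with at most $(1+\delta)k-\frac12$ steps lies in $\mathcal R_\delta$ after positive scaling and moving constants into the intercept.*

The operations in (c) preserve supports and monotonicity types.

### 3.3 Hiding the Alternatives Behind a Known Optimum

We need a dataset whose optimum is known but whose alternatives solve a hard problem. The knapsack reduction in [8] achieves this by planting a dummy optimum. Here we must also control models that mix part of the optimum with part of an alternative. We do so by making the removal of any optimal step incur a large fee.

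Let $G$ be a digraph with a cycle, and let $X$ be a known feedback arc set of $G$. Build $H(G,X)$ as follows.

- Each arc $e\notin X$ is kept as a *hidden arc* $h_e$.
- Each arc $e=(u,v)\in X$ becomes a path $u\to\alpha_e\to\beta_e\to v$. Its three arcs are, in order, a hidden arc $h_e$, an *anchor* $a_e$, and a *link*.
- A new path $o_0\to\dots\to o_K$ consists of *fee arcs* $\varphi_1,\dots,\varphi_K$.
- For each $e\in X$, there are two more links, $\beta_e\to o_0$ and $o_K\to\alpha_e$.

Hidden arcs, anchors, fee arcs and links have weights $w_h,w_a,w_f,w_l$, respectively. Define

$$S^*=Q\cup\Gamma(\{a_e:e\in X\}),\qquad k=|S^*|=q+w_a|X|.$$

For a set $Y$ of arcs of $H(G,X)$, let $Y_G=\{e:h_e\in Y\text{ or }a_e\in Y\}$.

**Lemma 3.3** (Two kinds of solution).

*(a) A set $Y$ without links is a feedback arc set of $H(G,X)$ if and only if it contains every anchor, or it contains a fee arc and $Y_G$ is a feedback arc set of $G$.*

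*(b) Let $w_f>w_a|X|$ and $w_l=K\lceil(1+\epsilon)(k+1)\rceil$. Then Lemma 3.2 applies to $P(H(G,X))$ with this $k$ and $R=2|V(H)|+4$. The only optimal support is $S^*$, and no model in $\mathcal R_\epsilon$ cuts a link.*

Each feedback arc set $Z$ of $G$ thus gives $K$ witnesses, with supports $T_i=Q\cup\Gamma(\varphi_i)\cup\Gamma(\{h_e:e\in Z\})$. They satisfy

$$|T_i|=q+w_f+w_h|Z|,\qquad d_J(T_i,T_j)\ge1-\frac{q+w_h|Z|}{w_f}\quad(i\ne j). \tag{2}$$

Their fee steps occupy disjoint ranges of feature 1, so they differ by more than small shifts of bin boundaries.

## 4 Results

### 4.1 Padding gives the best worst-case Jaccard diversity

Adding unused elements is a standard way to diversify hitting sets [5]. For GAMs, it changes the support while leaving the shape functions essentially unchanged.

**Proposition 4.1** (Padding). *Suppose an optimal model has $k\ge1$ steps and $m\ge k+K\lceil\epsilon k\rceil$. Adding steps of sufficiently small height gives $K$ models in $\mathcal R_\epsilon$ at pairwise Jaccard distance at least $\frac{2\epsilon}{1+2\epsilon}-\frac2k$.*

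Our main theorem matches this bound.

**Theorem 4.2** (Hardness of beating padding). *Let $K\ge2$ and $0<\delta\le\epsilon$. Consider two-feature datasets, supplied with their unique optimal support, for which $\mathcal R_\delta$ contains $K$ models at pairwise Jaccard distance at least $1-\eta$. Unless P = NP, no polynomial-time algorithm finds, on every such dataset, two models of $\mathcal R_\epsilon$ with*

$$d_J\ge\frac{2\epsilon}{1+2\epsilon}+\eta.$$

The hard datasets satisfy the hypothesis of Proposition 4.1, and $k$ can be made arbitrarily large. The constant is therefore tight.

The proof uses the algorithm repeatedly to shrink a known feedback arc set, in the manner of iterative compression [16], and then applies (F2). The case $\delta=\epsilon$ also follows from the construction in the next subsection, which needs only (F1).

### 4.2 Small covers can be hard to find

**Theorem 4.3** (Hardness of dropping one step). *Let $K\ge2$. Given a two-feature dataset and its unique optimal support $S^*$, it is NP-hard to distinguish the following cases.*

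- *Yes: $\mathcal R_\epsilon$ contains $K$ models at pairwise Jaccard distance at least $1-\eta$.*
- *No: every support in $\mathcal R_\epsilon$ contains $S^*$, and all pairwise distances are at most $\frac{2\epsilon}{1+2\epsilon}+\eta$.*

Coverage is measured in [2] by clustering weight vectors. We consider its analogue for supports. A subset of $\mathcal R_\epsilon$ is a *cover of radius $\rho$* if every model in $\mathcal R_\epsilon$ is within Jaccard distance $\rho$ of one of its members.

**Corollary 4.4** (Hardness of covering). *Consider two-feature datasets, supplied with their optimal support, for which two models form a cover of radius $\frac{\epsilon}{1+\epsilon}+\eta$. Unless P = NP, no polynomial-time algorithm always finds a cover of radius $\frac2{2+\epsilon}-\eta$.*

For example, at $\epsilon=0.025$, two models may give radius $0.025$, while radius $0.98$ cannot be guaranteed in polynomial time.

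### 4.3 The threshold survives a small constant ridge on the averaged loss

In Eq. 1, the ridge becomes weak relative to $\mathcal L_c$ as $n$ grows. The threshold does not depend on this effect. Consider instead

$$\bar{\mathcal L}=\tfrac1n\mathcal L_c+\lambda_2\mathcal L_2+\tfrac{\lambda_0}n|S|.$$

In this version, the supplied model is near-optimal and the two tolerances are equal.

**Theorem 4.5** (Constant ridge). *Let $K\ge2$. There is $\bar\lambda=\bar\lambda(\epsilon,\eta,K,\lambda_0)>0$ such that the following holds for Rashomon sets of $\bar{\mathcal L}$ with any fixed $\lambda_2\in(0,\bar\lambda]$. Given a two-feature dataset and a model in $\mathcal R_\eta$, it is NP-hard to distinguish the following cases.*

- *Yes: $\mathcal R_\epsilon$ contains $K$ models at pairwise Jaccard distance at least $1-\eta$.*
- *No: all pairwise distances in $\mathcal R_\epsilon$ are at most $\frac{2\epsilon}{1+2\epsilon}+\eta$.*

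### 4.4 No positive monotonicity entropy can be guaranteed with three features

We return to Eq. 1. Within one ellipsoid, searching for a monotone shape function is a quadratic program [18]. Across supports, it is hard.

**Theorem 4.6** (Hardness of monotonicity entropy). *Let $p\ge3$ and $0<\delta\le\epsilon$. Consider $p$-feature datasets, supplied with their unique optimal support, for which three models in $\mathcal R_\delta$ have monotonicity entropy $(1-2/p)\log3$. Unless P = NP, no polynomial-time algorithm always finds a model of $\mathcal R_\epsilon$ with even one monotone shape function. In particular, none always finds a subset of $\mathcal R_\epsilon$ with positive entropy.*

The proof uses (F1) when $\delta=\epsilon$ and (F2) otherwise. Constant functions count as monotone, and the promised instances we construct also have a model in $\mathcal R_\delta$ that uses only two features. Hence it is also hard to exhibit a near-optimal model that omits a feature. This limits the variable importance ranges an efficient sampler can be sure to reveal.

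### 4.5 One feature is tractable

**Proposition 4.7** (One feature). *For $p=1$ and fixed $K\ge2$, a polynomial-time algorithm returns $K$ models in $\mathcal R_{\epsilon+\eta}$ whose mean pairwise Jaccard distance is at least that of any $K$ models in $\mathcal R_\epsilon$.*

The algorithm runs a dynamic program over $K$ solutions at once, as in [4]. Thus, when $\delta<\epsilon$ and $\eta$ is small, two is the fewest features for which Theorem 4.2 can hold.

## 5 Conclusion

We showed that, unless P = NP, no efficient method improves on the asymptotic worst-case Jaccard diversity of padding, even for two-feature GAMs with a known optimum. A better guarantee for GRAM therefore needs assumptions on the data, whatever proposal distribution or diversity weight is used. Padding is also a natural baseline to report beside empirical Jaccard scores.

Our hard datasets are separable and have strongly dependent features, so they do not contradict the experiments of [2]. Our results concern Definition 2.1, which includes the $\ell_0$ penalty, and not the variant without it in [2, Eq. 10]. Prediction Hamming distance, $L_1$ diversity, and monotonicity entropy with exactly two features remain open.

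**Broader Impacts** Rashomon sets may be used to argue that a feature or an effect is unavoidable. Our results show that an efficient search can miss a very different, nearly optimal model, so an unsuccessful search alone does not establish such a claim.

## References

[1] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209:237–260, 1998.

[2] V. Babbar, C. Li, C. Zhong, and C. Rudin. Diverse representative Rashomon sets for sparse generalized additive models. In *NeurIPS*, 2026.

[3] S. Bassan, M. Moshkovitz, and G. Katz. Additive models explained: A computational complexity approach. In *NeurIPS*, 2025.

[4] J. Baste, M. R. Fellows, L. Jaffke, T. Masařík, M. de Oliveira Oliveira, G. Philip, and F. A. Rosamond. Diversity of solutions: An exploration through the lens of fixed-parameter tractability theory. arXiv:1903.07410, 2019.

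[5] J. Baste, L. Jaffke, T. Masařík, G. Philip, and G. Rote. FPT algorithms for diverse collections of hitting sets. arXiv:1911.05032, 2019.

[6] L. Breiman. Statistical modeling: The two cultures. *Statistical Science*, 16(3):199–231, 2001.

[7] M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 354:320–338, 2006.

[8] W. Gálvez, M. Goswami, A. Merino, G. Park, M.-T. Tsai, and V. Verdugo. A framework for the design of efficient diversification algorithms for packing and covering problems. arXiv:2501.12261, 2025.

[9] J. Gao, M. Goswami, Karthik C. S., M.-T. Tsai, S.-Y. Tsai, and H.-T. Yang. Obtaining approximately optimal and diverse solutions via dispersion. arXiv:2202.10028, 2022.

[10] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM Journal on Computing*, 40(3):878–914, 2011.

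[11] T. Hanaka, M. Kiyomi, Y. Kobayashi, Y. Kobayashi, S. Kumabe, K. Kurita, and Y. Otachi. Frameworks to design approximation algorithms for finding diverse solutions in combinatorial problems. arXiv:2201.08940, 2022.

[12] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

[13] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24(2):227–234, 1995.

[14] OpenAI. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math, September 2026.

[15] G. Osipov, M. Pilipczuk, and M. Wahlström. Parameterized complexity of MinCSP over the point algebra. In *ESA*, 2024.

[16] B. Reed, K. Smith, and A. Vetta. Finding odd cycle transversals. *Operations Research Letters*, 32(4):299–301, 2004.

[17] O. Svensson. Hardness of vertex deletion and project scheduling. arXiv:1206.3408, 2012.

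[18] C. Zhong, Z. Chen, J. Liu, M. Seltzer, and C. Rudin. Exploring and interacting with the set of good sparse generalized additive models. In *NeurIPS*, 2023.

## A Proofs

We use one elementary bound repeatedly. Suppose $|S^*|=k$, that $S$ and $S'$ each have at most $(1+\epsilon+\xi)k$ elements, and that each misses at most $\mu k$ elements of $S^*$, where $\xi,\mu\ge0$. Then $|S\cap S'|\ge(1-2\mu)k$, and hence $|S\cup S'|\le(1+2\epsilon+2\xi+2\mu)k$. It follows that

$$d_J(S,S')\le\frac{2\epsilon+2\xi+4\mu}{1+2\epsilon+2\xi+2\mu}\le\frac{2\epsilon}{1+2\epsilon}+2\xi+4\mu. \tag{3}$$

### A.1 Proof of Lemma 3.1

**Step 1: Necessary steps.** For a separating model, (P2) and (P3) give

$$f_1(z_{e,i})<g(v_0)<f_1(s_{e'}),\qquad g(v_i)<f_1(s)<g(t_j)$$

for all indices. Every frame threshold is therefore a step.

Suppose a threshold in $\Gamma(e)$, with $e=(u,v)$, is not a step. The two adjacent bins share a value of $f_1$. If their two (P1) points are classified correctly, then

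$$g(u)<f_1(z_{e,i})=f_1(z_{e,i+1})<g(v). \tag{4}$$

Thus $g$ increases strictly along uncut arcs, and these arcs contain no cycle.

**Step 2: A model for each feedback set.** For $v\in V(H)$, let $g(v)$ be twice the largest number of vertices on a path of $H-Y$ ending at $v$. Then $2\le g(v)\le2d$.

For $e=(u,v)\notin Y$, we have $g(v)\ge g(u)+2$, and we set $f_1=g(u)+1$ throughout its block. For $e\in Y$, set $f_1(z_{e,i})=2d+1$ for even $i$ and $f_1(z_{e,i})=1$ for odd $i$. Finally, set

$$g(v_0)=2d+2,\qquad f_1(s_e)=2d+3,\qquad g(t_i)=2d+4.$$

With $\omega_0=0$ and $f_2=-g$, every margin is at least $1$ and the support is $Q\cup\Gamma(Y)$. □

### A.2 Proof of Lemma 3.2

Take $r=\lceil2(1+\epsilon)\lambda_0(m+1)\rceil$ copies of each point. Add copies of one fixed point $\mathbf x^\circ$ until the dataset has size $n\ge\max\{r|P|,\lambda_0\}$, chosen below.

**Step 1: Witnesses have small loss.** Move constants from the shape functions of a witness into its intercept so that $f_j(x_j^\circ)=0$ for all $j$. Multiply the model by $M=\log(4n/\lambda_0)$. Then

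$$\mathcal L_c\le ne^{-M}=\frac{\lambda_0}4,\qquad \lambda_2\mathcal L_2\le\lambda_2\,p\,\frac{r|P|}{n}(2RM)^2.$$

Since $m\le p|P|$ and $M^2/n=O(n^{-1/2})$, a polynomially large $n$ makes the second quantity at most $\lambda_0/4$. Every witness with support $S$ then gives a model with

$$\mathcal L\le\lambda_0\big(|S|+\tfrac12\big). \tag{5}$$

In particular, $\mathcal L^*\le\lambda_0(k+\frac12)$.

**Step 2: Near-optimal models separate.** A model that does not separate $P$ has loss at least

$$r\log2>(1+\epsilon)\lambda_0(m+1)>(1+\epsilon)\mathcal L^*.$$

Thus every model in $\mathcal R_\epsilon$ separates $P$. Since $\mathcal L\ge\lambda_0|S|$, parts (a) and (b) follow, as does $\mathcal L^*\ge\lambda_0k$. This last inequality and (5) give (c). □

### A.3 Proof of Lemma 3.3

Write $H=H(G,X)$. Every cycle through a link belonging to $e$ uses $a_e$, because $a_e$ is the only arc leaving $\alpha_e$ and the only arc entering $\beta_e$. Every cycle through a vertex $o_i$ uses the whole fee path.

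**Step 1: Feedback sets.** If $Y$ contains a fee arc, the cycles of $H-Y$ are exactly the subdivided cycles of $G-Y_G$. So $Y$ is a feedback arc set if and only if $Y_G$ is. This includes the case where $Y$ contains all anchors, since then $X\subseteq Y_G$.

Suppose $Y$ contains no fee arc. Each anchor lies on a cycle whose other arcs are links and fee arcs, so all anchors are necessary. They are also sufficient: after they are deleted, no cycle visits a new vertex, and $G-X$ is acyclic. This proves (a).

**Step 2: The optimum.** A feedback arc set containing a link or a fee arc has weight greater than $w_a|X|$. Any other feedback arc set contains all anchors. By Lemma 3.1, $S^*$ is the only separating support of size at most $k$, and it has a witness. Now apply Lemma 3.2, noting that $w_l>(1+\epsilon)(k+\frac12)$. □

These weights also give $m\ge k+w_l\ge k+K\lceil\epsilon k\rceil$, as Proposition 4.1 requires.

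### A.4 Proof of Proposition 4.1

Let $\nu=\lceil\epsilon k\rceil-1$. Choose $K$ disjoint sets of $\nu$ unused thresholds. For each set, add to the optimal model a step of height $\theta>0$ at each of its thresholds.

As $\theta\to0$, the loss tends to $\mathcal L^*+\lambda_0\nu$. This is strictly below $(1+\epsilon)\mathcal L^*$, because $\nu<\epsilon k$ and $\lambda_0k\le\mathcal L^*$. The pairwise distance is $2\nu/(k+2\nu)$. This function of $\nu\ge0$ is $(2/k)$-Lipschitz, and $\epsilon k-1\le\nu<\epsilon k$. □

### A.5 Proof of Theorem 4.2

Decreasing $\delta$ strengthens the promise, so we may assume $\delta\le\eta$. Suppose the algorithm exists, and let $B=\lfloor10(1+\epsilon)/\eta\rfloor+1$. We will approximate $\mathrm{fas}$ within the constant factor $2B/\delta$.

**Step 1: The dataset.** Let $G$ have a cycle, and let $X$ be a feedback arc set. Choose a polynomially bounded integer $W\ge\max\{4q/\delta,\ 5(1+\epsilon)/\eta\}$. Apply Lemma 3.3(b) with

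$$w_a=W,\qquad w_h=BW,\qquad w_f=W|X|+1.$$

The dataset has polynomial size, and its optimal support $S^*$ is known. Moreover, $W|X|\le k$ and $k+\frac12\le2W|X|$.

**Step 2: If $X$ is far from minimum, the promise holds.** Suppose $\mathrm{fas}(G)\le\delta|X|/(2B)$. A minimum feedback arc set $Z$ then has $w_h|Z|\le\delta W|X|/2$. Since $\delta W\ge4$, Eq. 2 gives

$$|T_i|+\tfrac12\le k+\tfrac32+\tfrac12\delta W|X|\le(1+\delta)k.$$

By Lemma 3.2(c), each $T_i$ is the support of a model in $\mathcal R_\delta$. Since $q\le\delta W/4$, Eq. 2 also gives $d_J(T_i,T_j)\ge1-\delta\ge1-\eta$.

**Step 3: A diverse pair improves $X$.** Suppose the algorithm finds two models of $\mathcal R_\epsilon$ at distance at least $\frac{2\epsilon}{1+2\epsilon}+\eta$. By Lemma 3.2(b), we can apply (3) with $2\xi=(1+\epsilon)/k\le\eta/5$. One of the two supports therefore misses at least $\eta k/5$ elements of $S^*$.

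This support contains $Q$, and each anchor has $W$ thresholds. It therefore leaves at least $\eta|X|/5$ anchors uncut. Let $Y$ be the set of arcs it cuts. By Lemmas 3.1 and 3.3, $Y_G$ is a feedback arc set of $G$. Counting cut anchors and cut hidden arcs separately,

$$|Y_G|\le\Big(1-\frac\eta5\Big)|X|+\frac{(1+\epsilon)(k+\frac12)}{BW}\le\Big(1-\frac\eta5+\frac{2(1+\epsilon)}B\Big)|X|<|X|.$$

**Step 4: Iteration.** Start with $X=E(G)$. Build the dataset and run the algorithm for its polynomial time bound. For each output support, compute $Y_G$ and check whether it is a feedback arc set smaller than $X$. If one is, replace $X$ by it and repeat. Otherwise stop.

There are at most $|E(G)|$ rounds. By Steps 2 and 3, the procedure stops only when $|X|<(2B/\delta)\,\mathrm{fas}(G)$. By (F2), P = NP. □

### A.6 Proofs of Theorem 4.3 and Corollary 4.4

**Step 1: The dataset.** Let $(G,\tau)$ be an instance of (F1), where $G$ has a cycle and $1\le\tau\le|E(G)|$. Take $X=E(G)$ and

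$$w_h=\lceil\epsilon\rceil+3,\qquad w_a=(q+w_h|X|)^2,\qquad w_f=\lfloor(1+\epsilon)k\rfloor-q-w_h\tau-1.$$

As $G$ grows, $q+w_h|X|=o(k)$ and $w_f=(1+\epsilon-o(1))k$. We may assume that $G$ is larger than any given constant, so Lemma 3.3(b) applies.

**Step 2: The Yes case.** Suppose $Z$ is a feedback arc set with $|Z|\le\tau$. By (2), $|T_i|\le(1+\epsilon)k-1$, and the pairwise distances are $1-o(1)$. Lemma 3.2(c) places these models in $\mathcal R_\epsilon$.

**Step 3: The No case.** Let $S$ be a support in $\mathcal R_\epsilon$ that does not contain $S^*$, and let $Y$ be the arcs it cuts. Since $Q\subseteq S$, some anchor is uncut. By Lemma 3.3, $Y$ contains a fee arc and $Y_G$ is a feedback arc set of $G$. As $w_a\ge w_h$, we have $|S|\ge q+w_f+w_h|Y_G|$. If $|Y_G|\ge\tau+1$, then

$$|S|\ge\lfloor(1+\epsilon)k\rfloor-1+w_h>(1+\epsilon)(k+1),$$

contrary to Lemma 3.2(b). Thus every such $S$ yields a feedback arc set of size at most $\tau$.

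When $\mathrm{fas}(G)>\tau$, all supports in $\mathcal R_\epsilon$ therefore contain $S^*$. Eq. 3 with $\mu=0$ bounds their distances and proves Theorem 4.3.

**Step 4: Covers.** Use the same construction with one fee arc, and suppose $\mathrm{fas}(G)\le\tau$. Every support in $\mathcal R_\epsilon$ has at most $(1+\epsilon+o(1))k$ elements and contains either $S^*$ or $Q\cup\Gamma(\varphi_1)$. In the first case, its distance from $S^*$ is at most $\frac\epsilon{1+\epsilon}+o(1)$. In the second, its distance from $T_1$ is $o(1)$. So the promised two-model cover exists.

If a support $S$ in $\mathcal R_\epsilon$ contains $S^*$, then

$$|S\cap T_1|\le q+|S\setminus S^*|\le(\epsilon+o(1))k,\qquad |S\cup T_1|\ge k+w_f.$$

Hence $d_J(S,T_1)\ge\frac2{2+\epsilon}-o(1)$. A cover of radius $\frac2{2+\epsilon}-\eta$ must therefore include a support that does not contain $S^*$. By Step 3, that support yields a feedback arc set of size at most $\tau$. Checking the output for such a set decides (F1). □

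### A.7 Proof of Theorem 4.5

We now use only a constant number of copies of each point, and repair the errors that a model can then afford.

**Step 1: A graph with shallow solutions.** Take an instance of (F3). Form $G$ with an arc $v^-\to v^+$ for each vertex, and arcs $u^+\to v^-$ and $v^+\to u^-$ for each edge $uv$. Let $X=E(G)$, so $|X|=4N$.

Deleting $v^-\to v^+$ for every $v$ in a vertex cover leaves no directed walk with more than three arcs. Conversely, the vertices owning the heads of a feedback arc set form a vertex cover, because each edge gives a 4-cycle. In the Yes case, therefore, some $Z$ with $|Z|\le\tau$ leaves only such short walks. In the No case, $\mathrm{fas}(G)\ge\tau+\gamma|X|$.

**Step 2: The dataset.** Put $A=\lceil4/\min\{\epsilon,\eta\}\rceil$ and $\sigma=\gamma/(4A)$. Let $\zeta>0$ be a rational constant, sufficiently small in terms of $\epsilon,\eta,\sigma$. Constants in $O(\cdot)$ below depend only on $\epsilon$. Give $H=H(G,X)$ the weights

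$$w_h=\lceil q/\zeta\rceil,\qquad w_a=Aw_h,\qquad w_l=\lceil1/\zeta\rceil w_a,$$

$$w_f=\big\lfloor(1+\epsilon)k-w_h(\tau+\gamma|X|/2)\big\rfloor.$$

Then $q\le\zeta k$, $w_h|X|\le k/A$, $w_f\ge k$, and $w_h\gamma|X|/2\ge\sigma k$.

Take $\lceil2\lambda_0/\zeta\rceil$ copies of each point of $P(H)$, and write $\Phi=n\bar{\mathcal L}/\lambda_0$. Each step contributes $1$ to $\Phi$. Each point of $P(H)$ with $yF\le0$ contributes at least $1/\zeta$. The total arc weight is at most a constant multiple of $k$, so $n\le C_1k$ for a constant $C_1=C_1(\epsilon,K,\lambda_0,\zeta)$.

**Step 3: Witnesses.** Delete either all anchors or, in the Yes case, one fee arc and $\{h_e:e\in Z\}$. A remaining path uses at most $K$ fee arcs, two links incident to the fee path, and parts of four subdivided arcs of $G$. Thus Lemma 3.1(b) gives witnesses for $S^*$ and the $T_i$, with a bound $R$ depending only on $K$. After scaling by $M$, they satisfy

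$$\Phi\le|S|+\frac{C_1k}{\lambda_0}\big(e^{-M}+2\lambda_2R^2M^2\big)\le|S|+\zeta k.$$

For the last inequality, choose a large constant integer $M$ and then a small constant $\bar\lambda$. In particular, the minimum satisfies $\Phi^*\le(1+\zeta)k$.

**Step 4: Repair.** A model in $\mathcal R_\epsilon$ has $|S|\le(1+\epsilon)(1+\zeta)k$ and misclassifies $O(\zeta k)$ points of $P(H)$. Add to $S$ the block thresholds adjacent to each misclassified (P1) point. By (4), the arcs cut by this enlarged set form a feedback arc set.

This feedback arc set contains $O(k/w_l)$ links. Replace each link by its anchor, which meets every cycle through that link. The replacements add $O(kw_a/w_l)=O(\zeta k)$ thresholds. We obtain a feedback arc set $Y$ without links such that

$$|\Gamma(Y)\setminus S|=O(\zeta k). \tag{6}$$

By Lemma 3.3(a), $Y$ has weight at least $w_a|X|\ge(1-\zeta)k$. Applying this to an optimal model gives $\Phi^*\ge(1-O(\zeta))k$. The scaled witness for $S^*$ therefore lies in $\mathcal R_\eta$, and we supply it with the dataset.

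**Step 5: The two cases.** In the Yes case, the witnesses for the $T_i$ satisfy

$$\Phi\le(1+\epsilon-\sigma+2\zeta)k\le(1+\epsilon)\Phi^*.$$

By (2), their pairwise distances are at least $1-\zeta-1/A\ge1-\eta$.

In the No case, a feedback arc set without links that omits an anchor has weight at least

$$w_f+w_h(\tau+\gamma|X|)\ge(1+\epsilon+\sigma-\zeta)k.$$

By (6), $Y$ has weight at most $(1+\epsilon+O(\zeta))k$, so it contains every anchor. Each support in $\mathcal R_\epsilon$ thus misses $O(\zeta k)$ elements of $S^*$. Eq. 3 with $\xi,\mu=O(\zeta)$ completes the proof. □

### A.8 Proof of Theorem 4.6

Put $C=\lceil\epsilon/\delta\rceil$ and decrease $\delta$ to $\epsilon/C$. Let $p'=2(p-2)$. Let $G$ have a cycle, and let $1\le\tau\le|E(G)|$.

**Step 1: The dataset.** Form $H$ by replacing each arc $e=(u,v)$ with a hidden arc $h_e=(u,\alpha_e)$ and $p'$ parallel links from $\alpha_e$ to $v$. Tag these links by the pairs $(j,r)$ with $3\le j\le p$ and $r\in\{1,3\}$. Add a loop at one vertex of $G$.

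Choose a polynomially bounded integer

$$w_h>\max\{p'+C+2\epsilon+1,\ \delta(q+p'+1)\},$$

and set $k=\lceil(w_h\tau+1)/\delta\rceil$. Give the loop weight $k-q-p'\ge1$, and each link weight $\lceil(1+\epsilon)(k+1)\rceil$.

Extend the points of $P(H)$ by setting $x_j=2$ for all $j\ge3$. The only exception is that the negative (P1) points of a link tagged $(j,r)$ have $x_j=r$. Redefine $g=-\omega_0-f_2-\sum_{j\ge3}f_j(2)$.

**Step 2: Monotone shapes yield feedback sets.** As in Lemma 3.1, every separating model uses $Q$ and cuts the loop. The frame inequalities force both $f_1$ and $f_2$ to be non-monotone.

Suppose $f_j$ is monotone for some $j\ge3$, and no link is cut. Then $f_j(r)\ge f_j(2)$ for some $r\in\{1,3\}$. For every $e=(u,v)$, the link tagged $(j,r)$ gives

$$g(\alpha_e)<g(v)+f_j(2)-f_j(r)\le g(v).$$

If $h_e$ is uncut, then also $g(u)<g(\alpha_e)$. Hence $Z=\{e:h_e\text{ is cut}\}$ is a feedback arc set of $G$, and

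$$|S|\ge k-p'+w_h|Z|>k. \tag{7}$$

**Step 3: The optimum.** Let $S^*$ consist of $Q$, the thresholds of the loop, and the $p'$ thresholds of features $3,\dots,p$. Then $|S^*|=k$. By Step 2, a separating model with at most $k$ steps has no monotone shape function, so its support is $S^*$.

For a witness with this support, set $g=2$ on $V(G)$ and $g(\alpha_e)=4$. Set $f_1=3$ on hidden blocks and $f_1=5$ on link blocks, and let $f_1$ alternate $3,1,3,\dots$ on the loop. Set $g(v_0)=6$, $f_1(s_e)=7$, $g(t_i)=8$, and $f_j=(-4,0,-4)$ for $j\ge3$. All margins are at least $1$. Apply Lemma 3.2 with $R=4|V(H)|+8$. Then $S^*$ is the unique optimal support.

**Step 4: The promise.** Suppose $\mathrm{fas}(G)\le\tau$. The loop and at most $\tau$ hidden arcs form a feedback arc set of $H$. Take its witness from Lemma 3.1(b) and double it. Set every $f_j$ with $j\ge3$ equal to the same one of

$$(-1,0,1),\qquad(1,0,-1),\qquad(1,0,1),\qquad(0,0,0).$$

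Each point has at most one extra coordinate different from $2$, so all margins remain at least $1$. Each model has at most $k+w_h\tau\le(1+\delta)k-1$ steps, and hence gives a model in $\mathcal R_\delta$. The first three have monotonicity entropy $(1-2/p)\log3$. The fourth uses only two features.

**Step 5: Decoding.** A model in $\mathcal R_\epsilon$ cuts no link. If it has a monotone shape function, Step 2 gives a feedback arc set $Z$. By (7) and Lemma 3.2(b),

$$w_h|Z|\le\epsilon k+p'+\tfrac{1+\epsilon}2\le C(w_h\tau+1)+p'+2\epsilon+1<w_h(C\tau+1).$$

Thus $|Z|\le C\tau$. An algorithm as in the theorem would therefore produce such a set whenever $\mathrm{fas}(G)\le\tau$. This implies P = NP, by (F1) when $C=1$ and by (F2) otherwise. □

### A.9 Proof of Proposition 4.7

**Step 1: Discretization.** We have $\min\{\lambda_0,\log2\}\le\mathcal L^*\le n\log2$. For a model in $\mathcal R_\epsilon$, the ridge term gives $\max|f_1|=O(n)$. A point whose label opposes the sign of $\omega_0$ has loss at least $|\omega_0|-\max|f_1|$, so $|\omega_0|=O(n)$ as well. On this box, $\mathcal L_c+\lambda_2\mathcal L_2$ is $O(n)$-Lipschitz in the maximum norm.

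Choose a constant $\theta>0$ with $(1+\epsilon+\theta)(1+\theta)\le1+\epsilon+\eta$. Round the intercept to a grid of inverse-polynomial spacing. From left to right, round each constant run of $f_1$ to one of its two nearest grid values, choosing a value different from that of the preceding run. This preserves the support.

Replace each bin's contribution to the loss, including any step into it, by an upper approximation on a second inverse-polynomial grid. Call the sum the *rounded loss*. For sufficiently fine grids, every model in $\mathcal R_\epsilon$ has a grid counterpart with the same support and rounded loss at most $\mathcal L+\theta\mathcal L^*$.

**Step 2: Dynamic programming.** Scan the bins in order. For each of the $K$ models, record its intercept, current value, accumulated rounded loss, and number of steps. For each pair of models, record the number of shared steps. For fixed $K$, there are polynomially many states and transitions, and a final state determines all pairwise distances.

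The least rounded loss $\hat{\mathcal L}$ lies in $[\mathcal L^*,(1+\theta)\mathcal L^*]$. Among final states whose $K$ losses are all at most $(1+\epsilon+\theta)\hat{\mathcal L}$, choose one with the largest mean distance and recover its models. The counterpart of every $K$-tuple from $\mathcal R_\epsilon$ is eligible. By the choice of $\theta$, the returned models lie in $\mathcal R_{\epsilon+\eta}$. □
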